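\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Sen}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{On the Worst Case of the Incommensurability Phenomenon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two noisy copies of a data set, reduced separately from $m$ to $k$ dimensions by principal components analysis, may fit each other badly. Fishkind, Shen, Park and Priebe called spherical covariance a ``perfect storm'' for this phenomenon. We prove that, for Gaussian data with white measurement error, it is exactly the worst case: adding any common signal to their example can only increase the expected overlap of the two principal subspaces. This holds for every $k$ and every sample size $n\geq m+2$, and the overlap is monotone in each gap between singular values of the signal. We then determine the size of the worst case. If $\gamma^2$ is the correlation in the spherical model, $k\leq m/2$ and $n>2m$, the largest possible expected square Procrustean fitting-error is, up to absolute constants, $kx\log(e/x)$, where $x=(1-\gamma^2)(m/k)^{1/3}\leq 1$. For large $x$ it approaches its maximum value $2k$. Thus separate reduction is safe for every signal if and only if $k\gg(1-\gamma^2)^3m$.
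\end{abstract}

\section{Overview and Outline}

When two large data sets describe the same objects and are stored apart, it is convenient to reduce each by principal components analysis (PCA) and to align the results afterwards. The alignment can be poor although the data sets are highly correlated. This is the incommensurability phenomenon of Priebe et al.~\cite{Priebe}. Fishkind, Shen, Park and Priebe \cite{FSPP} proved that the square Procrustean fitting-error is asymptotically an affine function of a square distance between the two PCA subspaces. They studied the size of that distance by simulation, and singled out spherical covariance as a ``perfect storm.'' Can their example be made worse by a different signal? How accurate must the measurements be to exclude the phenomenon without assuming an eigengap? We answer both questions for Gaussian data with white measurement error.

Section \ref{tale} returns to their Tale of Two Scientists and states Theorem \ref{taletheorem}, which gives matching lower and upper bounds for the fitting-error in that example. Section \ref{general} contains our main result, Theorem \ref{storm}: no common signal can decrease the expected overlap of the two subspaces. In Section \ref{size} we prove a bound valid for all signals, Theorem \ref{uniform}, and complete the proof of Theorem \ref{taletheorem}. Section \ref{illus} gives illustrations, including an example which shows that some distributional assumption is needed.

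\subsection{Background, and a practical lesson}

The closest quantitative results concern one eigenvector of a matrix without signal. Chatterjee \cite{Chatterjee} showed that the top eigenvectors of two correlated $m\times m$ Gaussian unitary matrices become orthogonal when one minus the correlation is much larger than $m^{-1/3}$. Ganassali, Lelarge and Massouli\'e \cite{GLM} analyzed very small Gaussian perturbations of the top eigenvector. For resampling of entries, the corresponding threshold was found by Bordenave, Lugosi and Zhivotovskiy \cite{BLZ} for Wigner matrices and by Wang \cite{Wang} for PCA. These last two papers allow non-Gaussian entries. On the stable side they lose factors $(\log m)^{c\log\log m}$ and $m^{\varepsilon}$, respectively, and Wang leaves general population covariance as an extension. For overlaps elsewhere in the spectrum see \cite{BBP,CEHK}. A logarithmic factor appears in the perturbative calculations for eigenspaces of Allez and Bouchaud \cite{AB}. Our bounds require Gaussian noise, but they cover all $k\leq m/2$, all noise levels and all signals, and lose only absolute constants. We know of no earlier exact comparison for the overlap.

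We use several ideas from elsewhere. Mangoubi and Vishnoi \cite[Lemma 4.2]{MV} showed that the gaps of Dyson Brownian motion are monotone in the initial gaps; see also \cite{AH}. Lemma \ref{coupling} is a rectangular version of this fact. The description of squared eigenvector coordinates by a random walk is the simplest case of the eigenvector moment flow of Bourgade and Yau \cite{BY}. Our comparison of two such walks is in the spirit of the inequalities for monotone Markov chains in \cite{FK,PW}. What joins these ideas is that the eigenvector walk is itself monotone, although it makes jumps of every length.

In practice, one guards against the phenomenon by looking for an eigengap at $k$. Our results say what can be relied on without one. The amount $1-\gamma^2$ of measurement noise must be small compared with $(k/m)^{1/3}$, and collecting more observations does not relax this requirement.

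\section{The Tale of Two Scientists, revisited}\label{tale}

Call a random matrix \emph{standard} if its entries are independent $N(0,1)$ variables. In the Gaussian case of the additive scenario of \cite[Section 2]{FSPP}, two scientists measure $m$ features on $n$ days and record
\begin{equation}\label{spherical}
X=\gamma Z+\sqrt{1-\gamma^2}\,Z',\qquad Y=\gamma Z+\sqrt{1-\gamma^2}\,Z'',
\end{equation}
where $Z,Z',Z''$ are independent standard matrices and $0\leq\gamma<1$. They then center their data. For all the quantities below, centering is equivalent to right multiplication by an $n\times(n-1)$ matrix with orthonormal columns, which preserves the form of (\ref{spherical}). We therefore take all data matrices to be $m\times N$, with $N=n-1$, and omit the centering.

Let $1\leq k<m$. Let $P$ and $P'$ be the projections onto the spans of the top $k$ left singular vectors of $X$ and of $Y$, and let $\theta_1,\dots,\theta_k$ be the principal angles between these spans. The scientists report $\cX=\sqrt{k}\,PX/\|PX\|_F$ and $\cY=\sqrt{k}\,P'Y/\|P'Y\|_F$. The square Procrustean fitting-error and the square Hausdorff distance are
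\begin{equation}\label{defs}
\begin{split}
\epsilon^2&=\min_{Q^TQ=I}\|Q\cX-\cY\|_F^2=2k-2\|\cY\cX^T\|_*,\\
d^2&=\sum_{i=1}^k2(1-\cos\theta_i)=2k-2\|PP'\|_*,
\end{split}
\end{equation}
where $\|\cdot\|_*$ is the sum of the singular values. Theorem 1 of \cite{FSPP} states that
\begin{equation}\label{theirs}
\epsilon^2-\big[(1-\gamma^2)\,2k+\gamma^2d^2\big]\to0\quad\text{almost surely as }n\to\infty .
\end{equation}
To describe how large these quantities are, we put, for the entire paper,
\[
t=1-\gamma^2,\qquad x=t\Big(\frac mk\Big)^{1/3},\qquad
\psi(x)=\begin{cases}x\log(e/x),&0<x\leq1,\\ 1,&x\geq1.\end{cases}
\]
The letters $c,C$ denote positive absolute constants which may change from line to line, and $a\asymp b$ means $cb\leq a\leq Cb$.

\begin{theorem}\label{taletheorem}
In the model (\ref{spherical}), suppose that $k\leq m/2$ and $N\geq2m$. Then
\[
\E\epsilon^2\asymp\E d^2\asymp k\,\psi(x).
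\]
Moreover, $\E\epsilon^2$ and $\E d^2$ are both at least $2k(1-Cx^{-3/8})$.
\end{theorem}

The proof is in Section \ref{size}. In particular, the scientists' reports can be almost as far apart as possible while $\gamma\to1$. We next show that their situation is the least favorable one.

\section{Spherical covariance is the worst case}\label{general}

\subsection{Preliminaries and the general setting}\label{setting}

From now on the scientists also see a common signal $M\in\R^{m\times N}$:
\begin{equation}\label{model}
X=M+\gamma Z+\sqrt t\,Z',\qquad Y=M+\gamma Z+\sqrt t\,Z''.
\end{equation}
We write $\E_M$ for expectation in this model. Bounds that hold for all $M$ also hold, by conditioning, when $M$ is random and independent of $Z,Z',Z''$. If $M$ has independent $N(0,\Sigma-I)$ columns, we obtain the setting of \cite[Section 3]{FSPP} with Gaussian observations and
\begin{equation}\label{cov}
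\textup{Cov}({\bf X})=\textup{Cov}({\bf Y})=\Sigma,\qquad \textup{Cov}({\bf X},{\bf Y})=\Sigma-tI .
\end{equation}
Any Gaussian signal observed twice with independent white Gaussian errors of equal variance has this form, once it is scaled so that the least eigenvalue of $\Sigma$ is $1$. Then $\gamma^2$ is the least canonical correlation.

Our exact comparison is for the square chordal distance
\[
\delta^2=\sum_{i=1}^k\sin^2\theta_i=k-\tr PP'=\tfrac12\|P-P'\|_F^2,
\]
which satisfies $\delta^2\leq d^2\leq2\delta^2$.

Let $\D\subset\R^m$ be the cone of nonincreasing vectors, let $\D_+$ consist of its nonnegative members, and let $\W=\{s:s_1>\dots>s_m>0\}$. Let $\one_l$ be the vector of $l$ ones followed by zeros, and let $\sigma(M)\in\D_+$ list the singular values of $M$. We write $s\succcurlyeq\tilde s$ if $s-\tilde s\in\D_+$. This says that every gap $s_i-s_{i+1}$ is at least the corresponding gap of $\tilde s$, and that $s_m\geq\tilde s_m$. For symmetric nonnegative rates $r=(r_{ij})_{i\ne j}$ define
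\[
(\Lap_rf)_i=\sum_{j\neq i}r_{ij}(f_j-f_i).
\]
Call $r$ \emph{ordered} if $r_{ij}\geq r_{i+1,j}$ for $j<i$ and $r_{ij}\leq r_{i+1,j}$ for $j>i+1$.

We recall the Brownian dynamics of PCA \cite{Bru89,Bru91}; see also \cite{BY}. Let $\nu=N-m\geq1$, and let $W(\tau)$ be a standard Brownian motion in $\R^{m\times N}$ with $\sigma(W(0))\in\W$. Almost surely $s(\tau)=\sigma(W(\tau))$ stays in $\W$ for all $\tau$. Choose left and right singular vectors $u_i,v_i$ continuously in $\tau$. The processes $\xi_{ij}=\int u_i^T\,dW\,v_j$, for $i,j\leq m$, are independent Brownian motions. With $B_i=\xi_{ii}$ and $\Pi_i=u_iu_i^T$, It\^o's formula gives
\begin{align}
ds_i&=dB_i+\frac12\bigg[\frac{\nu}{s_i}+\sum_{j\neq i}\Big(\frac1{s_i-s_j}+\frac1{s_i+s_j}\Big)\bigg]d\tau,\label{sde}\\
d\Pi_i&=\sum_{j\neq i}\frac{s_j\,d\xi_{ij}+s_i\,d\xi_{ji}}{s_i^2-s_j^2}\,(u_iu_j^T+u_ju_i^T)+\sum_{j\neq i}r_{ij}(s)(\Pi_j-\Pi_i)\,d\tau,\label{proj}
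\end{align}
where
\begin{equation}\label{rates}
r_{ij}(s)=\frac{s_i^2+s_j^2}{(s_i^2-s_j^2)^2}=\frac12\bigg[\frac1{(s_i-s_j)^2}+\frac1{(s_i+s_j)^2}\bigg].
\end{equation}
The drift in (\ref{sde}) is locally Lipschitz on $\W$, so the path $s$ is a function of $s(0)$ and $B$.

\subsection{The result}

\begin{theorem}\label{storm}
In the model (\ref{model}), let $N\geq m+1$, $1\leq k<m$ and $0\leq\gamma<1$. If $\sigma(M)\succcurlyeq\sigma(\tilde M)$, then $\E_M\delta^2\leq\E_{\tilde M}\delta^2$. In particular,
\[
\E_M\tr PP'\ \geq\ \E_0\tr PP'\qquad\text{for every }M,
\]
and among the Gaussian models (\ref{cov}) with $\Sigma-I$ positive semidefinite, $\E\delta^2$ is maximized at $\Sigma=I$.
\end{theorem}

The proof rests on Lemmas \ref{cone}, \ref{coupling} and \ref{walk}.

\begin{lemma}\label{cone}
Let $z'=A(\tau)z+b(\tau)$ in $\R^m$, with $A$ and $b$ continuous.
\begin{enumerate}
\item[(a)] If $A(\tau)=\Lap_{r(\tau)}-\kappa I$ with $r(\tau)$ ordered and $\kappa\in\R$, and $b(\tau)\in\D$, then a solution that starts in $\D$ stays in $\D$.
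\item[(b)] Use the convention that coordinate $m+1$ of every vector is $0$. Suppose that $b=0$, and that $(Af)_i\geq(Af)_{i+1}$ whenever $f\in\D_+$, $i\leq m$ and $f_i=f_{i+1}$. Then a solution that starts in $\D_+$ stays in $\D_+$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{cone}:}
Write $z=\sum_{l\leq m} y_l\one_l$, where $y_l=z_l-z_{l+1}$. Then
\[
y_i'=\sum_l\big[(A\one_l)_i-(A\one_l)_{i+1}\big]y_l+b_i-b_{i+1}.
\]
A linear system with nonnegative off-diagonal coefficients and nonnegative forcing preserves the nonnegative orthant. This proves (b), since $(\one_l)_i=(\one_l)_{i+1}$ for $l\neq i$. In (a), the vector $A\one_m$ is constant, so the equations for $y_1,\dots,y_{m-1}$ do not involve $y_m$. Their off-diagonal coefficients are nonnegative because, for $f\in\D$ with $f_i=f_{i+1}$,
\begin{equation}\label{face}
(\Lap_rf)_i-(\Lap_rf)_{i+1}=\sum_{j\neq i,i+1}(r_{ij}-r_{i+1,j})(f_j-f_i)\geq0.
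\end{equation}
Indeed, both factors are nonnegative for $j<i$ and both are nonpositive for $j>i+1$. \qed

\begin{lemma}\label{coupling}
Let $s$ and $\tilde s$ solve (\ref{sde}) with the same $B$, starting in $\W$. If $s(0)\succcurlyeq\tilde s(0)$, then $s(\tau)\succcurlyeq\tilde s(\tau)$ for all $\tau$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{coupling}:}
The difference $z=s-\tilde s$ solves $z'=Az$, where
\[
(Af)_i=(\Lap_af)_i-\frac{\nu f_i}{2s_i\tilde s_i}-\sum_{j\neq i}b_{ij}(f_i+f_j),
\]
\[
a_{ij}=\frac1{2(s_i-s_j)(\tilde s_i-\tilde s_j)},\qquad b_{ij}=\frac1{2(s_i+s_j)(\tilde s_i+\tilde s_j)} .
\]
The rates $a$ are ordered. Let $f\in\D_+$. If $f_i=f_{i+1}$ with $i<m$, then by (\ref{face})
\[
(Af)_i-(Af)_{i+1}\geq\frac{\nu f_i}2\Big(\frac1{s_{i+1}\tilde s_{i+1}}-\frac1{s_i\tilde s_i}\Big)+\sum_{j\neq i,i+1}(b_{i+1,j}-b_{ij})(f_i+f_j)\geq0 .
\]
If $f_m=0$, then $(Af)_m=\sum_{j<m}(a_{mj}-b_{mj})f_j\geq0$. Now apply Lemma \ref{cone}(b). \qed

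\medskip
For $\sigma\in\W$, consider the expected projection onto the top $k$ left singular vectors of $[\diag\sigma\,|\,0]+\sqrt t\,Z$. Changing the signs of row $j$ and column $j$ together preserves the law of this matrix, so the expected projection is diagonal. Denote its diagonal by $\pi(\sigma)\in\R^m$.

\begin{lemma}\label{walk}
We have $\pi(\sigma)\in\D$. If $\sigma,\tilde\sigma\in\W$ and $\sigma\succcurlyeq\tilde\sigma$, then $\langle\pi(\sigma),h\rangle\geq\langle\pi(\tilde\sigma),h\rangle$ for all $h\in\D$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{walk}:}
Start $W$ at $[\diag\sigma\,|\,0]$ and condition on the whole path $B$. The processes $\xi_{ij}$ with $i\neq j$ remain Brownian motions in the enlarged filtration. The integrands in (\ref{proj}) are bounded on $[0,t]$ by a finite function of $B$, so the stochastic integrals have conditional mean zero. Hence, for each $j$, the vector $p(\tau)=\big(\E[\Pi_i(\tau)_{jj}\mid B]\big)_{i\leq m}$ solves $p'=\Lap_{r(s(\tau))}p$, and $p(0)$ is the $j$th standard basis vector. Let $U(\tau_2,\tau_1)$ be the matrix that carries solutions of this equation from time $\tau_1$ to time $\tau_2\geq\tau_1$. Then
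\[
\pi(\sigma)=\E\,U(t,0)^T\one_k .
\]

For $b>0$, the function $a\mapsto(a+b)/(a-b)^2$ increases on $(0,b)$ and decreases on $(b,\infty)$. So the rates (\ref{rates}) are ordered, and $U$ preserves $\D$ by Lemma \ref{cone}(a). Since $\Lap_r$ is symmetric, $U^T$ is the solution matrix for the same rates taken in reverse time order, and it too preserves $\D$. Thus $\pi(\sigma)\in\D$.

Let $\tilde s$ start at $\tilde\sigma$ and be driven by the same $B$, and define $\tilde U$ from $\tilde s$. By Lemma \ref{coupling} and the last expression in (\ref{rates}), we have $r_{ij}(s)\leq r_{ij}(\tilde s)$ at all times. The vectors $f(\tau)=U(t,\tau)^T\one_k$ and $h(\tau)=\tilde U(\tau,0)h$ lie in $\D$, and therefore
\[
\frac d{d\tau}\langle f(\tau),h(\tau)\rangle
=\sum_{i<j}\big(r_{ij}(s)-r_{ij}(\tilde s)\big)\big(f_i(\tau)-f_j(\tau)\big)\big(h_i(\tau)-h_j(\tau)\big)\leq0 .
\]
Comparing $\tau=0$ with $\tau=t$ gives $\langle U(t,0)^T\one_k,h\rangle\geq\langle\tilde U(t,0)^T\one_k,h\rangle$. Take expectations. \qed

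\medskip
\noindent{\bf Proof of Theorem \ref{storm}:}
By orthogonal invariance, $\E_M\delta^2$ depends on $M$ only through $\sigma(M)$. It is continuous in $M$, because $(X,Y)$ is a shifted nondegenerate Gaussian and $\delta^2$ is bounded. After adding a small multiple of $(m,m-1,\dots,1)$ to both $\sigma(M)$ and $\sigma(\tilde M)$, we may thus assume that they lie in $\W$.

Given $M+\gamma Z$, the projections $P$ and $P'$ are independent and identically distributed. With $s=\sigma(M+\gamma Z)$, it follows that
\[
\E_M\tr PP'=\E\big\|\E[P\mid M+\gamma Z]\big\|_F^2=\E\|\pi(s)\|^2 .
\]
The same holds for $\tilde M$ and $\tilde s=\sigma(\tilde M+\gamma Z)$. By Lemma \ref{coupling} at time $\gamma^2$, the laws of $s$ and $\tilde s$ have a coupling in which $s\succcurlyeq\tilde s$. Apply Lemma \ref{walk} with $h=\pi(s)$ and then with $h=\pi(\tilde s)$ to get
\[
\|\pi(s)\|^2\geq\langle\pi(\tilde s),\pi(s)\rangle\geq\|\pi(\tilde s)\|^2 .
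\]
This proves the first assertion. The others follow because $\sigma(M)\succcurlyeq0$ for every $M$. \qed

\section{The size of the worst case}\label{size}

Throughout this section $k\leq m/2$ and $N\geq2m$. We prove the following bound, and then the lower bounds of Theorem \ref{taletheorem}, which show that it is attained up to a constant at $M=0$.

\begin{theorem}\label{uniform}
For every $M$, both $\E_M\epsilon^2$ and $\E_Md^2$ are at most $Ck\,\psi(x)$.
\end{theorem}

\subsection{Some standard facts}

Let $G_m$ denote a matrix from the Gaussian orthogonal ensemble (GOE) of order $m$, with variance $1$ off the diagonal and $2$ on it. Eigenvalues $\lambda_i$ are listed in nonincreasing order, $\gap_i=\lambda_i-\lambda_{i+1}$, and $\|\cdot\|_{\rm op}$ is the operator norm. Unless stated otherwise, $s$ now lists the singular values of a standard $m\times N$ matrix. Its density on $\W$ is proportional to
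\begin{equation}\label{density}
\prod_is_i^{\nu}e^{-s_i^2/2}\prod_{i<j}(s_i-s_j)(s_i+s_j).
\end{equation}
Each factor is log-concave, so every difference $s_i-s_j$ has a log-concave law. We use the following published results.
\begin{enumerate}
\item[(F1)] If $V\geq0$ has a log-concave density, then $\Pb(V\geq\E V)\geq1/e$, $\E V^4\leq C(\E V)^4$, and $\Pb(V\leq y)\leq Cy/\E V$ for $y>0$ \cite{LV,Latala}.
\item[(F2)] $\E\lambda_1(G_m)\leq2\sqrt m$, $\E s_1\leq2\sqrt N$ and $\E s_1^4\leq CN^2$ \cite{DS}. Also $\E s_m^{-1}\leq e\sqrt N/(N-m)$ \cite[Proposition 10.2]{HMT}.
\item[(F3)] The spectrum of $G_m$ has the same law as that of a symmetric tridiagonal matrix with a mean-zero diagonal and off-diagonal entries $\chi_{m-1},\dots,\chi_1$ \cite{DE}. Here $\sqrt{p-1}\leq\E\chi_p\leq\sqrt p$.
\item[(F4)] For all $y$, $\big|\E\#\{i:\lambda_i(G_m)\geq y\sqrt m\}-m\,\mu_{\rm sc}[y,\infty)\big|\leq C$, where $\mu_{\rm sc}$ is the semicircle law on $[-2,2]$ \cite{TTK}.
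\item[(F5)] $\|(A^TA)^{1/2}-(B^TB)^{1/2}\|_F^2\leq2\|A-B\|_F^2$ for matrices of the same shape \cite{AY}.
\end{enumerate}

We also need the Hermite expansion. In the model (\ref{spherical}), for a bounded matrix-valued function $F$, put $\Sen(F)=\frac12\E\|F(X)-F(Y)\|_F^2$. Let $\omega_l$ be the square $L^2$ norm of the Hermite component of $F$ of degree $l$. Then $\Sen(F)=\sum_l(1-\gamma^{2l})\omega_l$. Write $\|\nabla F\|^2=\sum_{i,j}\|\partial F/\partial X_{ij}\|_F^2$. For Lipschitz $F$ we have $\E\|\nabla F\|^2=\sum_ll\omega_l$, so
\begin{equation}\label{poincare}
\Sen(F)\leq t\,\E\|\nabla F\|^2 .
\end{equation}
For any bounded $F$, the function $\bar F(X)=\E[F(Y)\mid X]$ is smooth, and its component of degree $l$ is $\gamma^{2l}$ times that of $F$. Since $tl\gamma^{2l}\leq1-\gamma^{2l}$, a termwise comparison gives
\begin{equation}\label{reverse}
\E\|F-\bar F\|_F^2+t\,\E\|\nabla\bar F\|^2\leq\Sen(F),\qquad
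t\,\E\|\nabla\bar F\|^2\leq\E\langle F(X),F(Y)\rangle .
\end{equation}

\subsection{Bounds for the gaps}

We need the mean of each individual gap without a logarithmic loss. The coupling of Lemma \ref{coupling} lets us compare one gap with an average of many.

\begin{lemma}\label{meangap}
For $1\leq i<m$, we have $\E(s_i-s_{i+1})\asymp m^{-1/6}\min\{i,m-i\}^{-1/3}$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{meangap}:}
\emph{Step 1: two comparisons.} Let $\Theta$ be a diagonal matrix with diagonal in $\D_+$. Let $Z_1$ be the left $m\times m$ block of $Z$, so that $G_m=(Z_1+Z_1^T)/\sqrt2$ is a GOE matrix. For $M=[hI+\Theta/\sqrt2\,|\,0]$ and $h\to\infty$,
\begin{equation}\label{limit}
(M+Z)(M+Z)^T=h^2I+\sqrt2\,h(\Theta+G_m)+O(1),
\end{equation}
so $\sigma_i(M+Z)-h\to\lambda_i(\Theta+G_m)/\sqrt2$. Now $\sigma(M)\succcurlyeq h\one_m\succcurlyeq0$. Lemma \ref{coupling} at time $1$ orders the gaps stochastically, and by continuity this extends to initial values on the boundary of $\W$. In the limit we obtain the stochastic inequalities
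\begin{equation}\label{stoch}
\gap_i(\Theta+G_m)\ \geq_{\rm st}\ \gap_i(G_m)\ \geq_{\rm st}\ \sqrt2\,(s_i-s_{i+1}).
\end{equation}
By a rotation and a shift, they hold for every symmetric $\Theta$.

Put $\Gamma(a,b)=\E\gap_a(G_{a+b})$, which is symmetric in $a$ and $b$. Let $a'\geq a$ and $b'\geq b$. Apply the first inequality of (\ref{stoch}) in dimension $a'+b'$, with $i=a'$ and $\Theta=h\diag(I_{a'-a},0_{a+b},-I_{b'-b})$. As $h\to\infty$, the $a+b$ bounded eigenvalues converge to those of the middle block. Hence $\Gamma(a,b)\geq\Gamma(a',b')$.

\emph{Step 2: mean positions.} Let $e_j=2\sqrt m-\E\lambda_j(G_m)$. By (F2) and symmetry, $0\leq e_1\leq\dots\leq e_m\leq4\sqrt m$. We claim that, for an absolute constant $j_0$,
\begin{equation}\label{position}
e_j\leq Cm^{-1/6}j^{2/3}\ \text{ for all }j,\qquad e_j\geq cm^{-1/6}j^{2/3}\ \text{ for }j\geq j_0 .
\end{equation}
Let $p\leq q\leq m$. The mean of the leading $q\times q$ block of the matrix in (F3) is within $2q/\sqrt m$, in operator norm, of $\sqrt m$ times the adjacency matrix of a path. The latter adjacency matrix has eigenvalues $2\cos(\pi j/(q+1))$. The sum of the top $p$ eigenvalues is convex and does not increase on passing to a principal block. So Jensen's inequality, with $q=\lceil m^{1/3}p^{2/3}\rceil$, gives
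\[
\sum_{j\leq p}e_j\leq p\Big(\frac{\pi^2\sqrt m\,p^2}{q^2}+\frac{2q}{\sqrt m}\Big)\leq Cm^{-1/6}p^{5/3}.
\]
Taking $p=2j$ proves the first part of (\ref{position}) for $j\leq m/2$, and for larger $j$ we use $e_j\leq4\sqrt m$.

The ordered GOE eigenvalues also have a log-concave density. The first inequality of (F1), which does not require nonnegativity, gives $\Pb(\lambda_j\geq\E\lambda_j)\geq1/e$. By (F4),
\[
j/e\leq\E\#\{i:\lambda_i\geq2\sqrt m-e_j\}\leq C+Cm\,(e_j/\sqrt m)^{3/2},
\]
which proves the second part.

\emph{Step 3: GOE gaps.} Let $a\leq b$. For $1\leq j\leq a$ we have $\Gamma(a,b)\leq\Gamma(j,b+1-j)$. Averaging over $j$ and using (\ref{position}) in dimension $b+1$ gives $\Gamma(a,b)\leq e_{a+1}/a\leq Cb^{-1/6}a^{-1/3}$. Next let $D\geq j_0$ be a large integer. For $a\leq j<Da$ we have $\Gamma(a,b)\geq\Gamma(j,2Db-j)$. Averaging and using (\ref{position}) in dimension $2Db$ gives
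\[
\Gamma(a,b)\geq\frac{e_{Da}-e_a}{Da}\geq\frac{cD^{2/3}-C}{D}\,(2Db)^{-1/6}a^{-1/3}.
\]
Fix $D$ so that the numerator is positive. We conclude that
\[
\E\gap_i(G_m)\asymp m^{-1/6}\min\{i,m-i\}^{-1/3}.
\]
The upper bound of the lemma now follows from (\ref{stoch}).

\emph{Step 4: the lower bound for singular values.} Start $W$ at $0$, so that $s=s(1)$. By (F2), $\Pb(s_m(1)\geq2c_0\sqrt N)\geq7/8$ with $c_0=1/(32e)$. By Doob's inequality and (F2), there is an absolute $\tau_0\in(0,1)$ such that $\sup_{\tau_0\leq\tau\leq1}\|W(1)-W(\tau)\|_{\rm op}\leq c_0\sqrt N$ with probability at least $7/8$. So the event $\mathcal H$ that $s_m(\tau)\geq c_0\sqrt N$ throughout $[\tau_0,1]$ has probability at least $3/4$.

Put $\kappa=1/(2c_0^2)$, and let $\zeta$ solve
\[
d\zeta_i=dB_i+\Big[\frac12\sum_{j\neq i}\frac1{\zeta_i-\zeta_j}-\kappa\zeta_i\Big]d\tau,\qquad\zeta(\tau_0)=s(\tau_0),
\]
with the same $B$ as $s$. This is Dyson's noncolliding eigenvalue process for a symmetric Ornstein--Uhlenbeck matrix; see \cite[Section 4.3]{AGZ}. Given $s(\tau_0)$, the vector $\zeta(1)$ is distributed as the spectrum of a fixed matrix plus $c_1G_m$, where $c_1^2=(1-e^{-2\kappa(1-\tau_0)})/(4\kappa)$. By (\ref{stoch}) and (F1), $\zeta_i(1)-\zeta_{i+1}(1)\geq c_1\E\gap_i(G_m)$ with probability at least $1/e$.

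The difference $z=s-\zeta$ solves $z'=(\Lap_a-\kappa I)z+b$ with $z(\tau_0)=0$, where
\[
a_{ij}=\frac1{2(s_i-s_j)(\zeta_i-\zeta_j)},\qquad b_i=\kappa s_i+\frac\nu{2s_i}+\frac12\sum_{j\neq i}\frac1{s_i+s_j}.
\]
The rates $a$ are ordered, and $b_l-b_{l+1}\geq(s_l-s_{l+1})\big(\kappa-N/(2s_m^2)\big)\geq0$ on $\mathcal H$ for every $l<m$. By Lemma \ref{cone}(a), $z(1)\in\D$ on $\mathcal H$. Therefore $s_i-s_{i+1}\geq c_1\E\gap_i(G_m)$ with probability at least $1/e-1/4>0$. \qed

\begin{lemma}\label{repulsion}
For $i<j$ and $y>0$, and for any $l$ with $i<l<j$,
\[
\Pb(s_i-s_j\leq y)\leq\frac{Cy^2}{\big(\E(s_i-s_j)\big)^2},\qquad
\E\frac1{(s_i-s_j)^2}\leq\frac{C}{\E(s_i-s_l)\,\E(s_l-s_j)} .
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{repulsion}:}
Let $V=s_i-s_j$. Deleting the factor $V$ from (\ref{density}) and normalizing gives another log-concave law, whose expectation we denote by $\E'$. By (F1),
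\[
\Pb(V\leq y)=\frac{\E'[V1_{V\leq y}]}{\E'V}\leq\frac{Cy^2}{(\E'V)^2},\qquad \E V=\frac{\E'V^2}{\E'V}\leq C\,\E'V .
\]
This proves the first bound. For the second, delete instead the two factors $V_1=s_i-s_l$ and $V_2=s_l-s_j$. By the last part of (F1), with probability at least $1/2$ under the new law both $V_p$ exceed $c\,\E'V_p$. So $\E'[V_1V_2]\geq c\,\E'V_1\,\E'V_2$. The Cauchy--Schwarz inequality and (F1) then give $\E V_p=\E'[V_pV_1V_2]/\E'[V_1V_2]\leq C\,\E'V_p$ for $p=1,2$. Finally,
\[
\E V^{-2}\leq\E\frac1{V_1V_2}=\frac1{\E'[V_1V_2]}\leq\frac C{\E V_1\,\E V_2},
\]
as required. \qed

\medskip
For the rest of this section put
\[
g=m^{-1/6}k^{-1/3},\qquad L=t/g^2=kx .
\]
Thus $g$ is the order of the mean gap at the projection dimension.

\subsection{The upper bound}

\begin{lemma}\label{upper}
$\E_0\delta^2\leq Ck\,\psi(x)$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{upper}:}
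Since $\delta^2\leq k$, we may assume that $x\leq1$, that is, $L\leq k$. Put $\rho=\max\{L,\sqrt L\}$ and $\eta=\rho g$, and note that $\eta^2\geq t$. We approximate $P$, as a function of $X$, by
\[
F(X)=\sum_ia_iu_iu_i^T,\qquad a_i=\min\{1,(s_i-s_{k+1})_+/\eta\}.
\]
This function is Lipschitz, by (F5) and because a Lipschitz scalar function of a symmetric matrix is Lipschitz in the Frobenius norm. Let $n_\eta=\#\{i\leq k:s_i-s_{k+1}<\eta\}$. Then $\|P-F\|_F^2\leq n_\eta$.

By invariance we may compute $\|\nabla F\|^2$ at $X=[\diag s\,|\,0]$. The diagonal entries of $X$ contribute $2n_\eta/\eta^2$, almost everywhere. By first-order perturbation of $XX^T$, the entry $(i,j)$ with $i\neq j\leq m$ contributes $2s_j^2(a_i-a_j)^2/(s_i^2-s_j^2)^2$. The entries with $j>m$ contribute nothing. Since $r_{ij}(s)\leq(s_i-s_j)^{-2}$, we get
\[
\|\nabla F\|^2\leq\frac{2n_\eta}{\eta^2}+2\mathcal Q,\qquad\mathcal Q=\sum_{i<j}\frac{(a_i-a_j)^2}{(s_i-s_j)^2}.
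\]
By (\ref{poincare}) and $\Sen(P-F)\leq\E\|P-F\|_F^2$,
\begin{equation}\label{split}
\E_0\delta^2=\Sen(P)\leq2\Sen(P-F)+2\Sen(F)\leq6\,\E n_\eta+4t\,\E\mathcal Q .
\end{equation}

Let $i\leq k<j$ and $q=j-i$. By Lemma \ref{meangap}, each of the $q$ gaps between $s_i$ and $s_j$ has mean at least $cg(1+q/k)^{-1/3}$. The first part of Lemma \ref{repulsion} therefore gives
\[
\E n_\eta\leq C\sum_{q=1}^k\min\{1,\rho^2/q^2\}\leq C\min\{\rho,\rho^2\}=CL .
\]
Put $\beta_{ij}=\min\{\eta^{-2},(s_i-s_j)^{-2}\}$. For $q=1$ we integrate the first bound of Lemma \ref{repulsion}, and for $q\geq2$ we use the second bound with $l=i+\lfloor q/2\rfloor$. This gives
\[
g^2\,\E\beta_{ij}\leq
\begin{cases}
C\log(e+1/\rho),&q=1,\\
C\min\{\rho^{-2},\,q^{-2}(1+q/k)^{2/3}\},&q\geq2 .
\end{cases}
\]
A term of $\mathcal Q$ with $i\leq k<j$ is at most $\beta_{ij}$. A term with $i<j\leq k$ is at most $\beta_{i,k+1}$, by concavity of $y\mapsto\min\{1,y/\eta\}$. The other terms vanish. Each value of $q$ is thus used at most $2\min\{q,k\}$ times. Let $\ell=\max\{1,L\}$, and split the sum over $q\geq2$ at $\ell$ and $k$:
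\[
g^2\,\E\mathcal Q\leq C\bigg[\log\Big(e+\frac1\rho\Big)+\sum_{2\leq q\leq\ell}\frac q{\ell^2}+\sum_{\ell<q\leq k}\frac1q+\sum_{q>k}\frac{k^{1/3}}{q^{4/3}}\bigg]\leq C\log\frac{ek}L .
\]
Now (\ref{split}) gives $\E_0\delta^2\leq CL\log(ek/L)=Ck\,\psi(x)$. \qed

\medskip
Relation (\ref{theirs}) is asymptotic and concerns $M=0$. To pass to the fitting-error for every $M$ and $N$ we use a deterministic inequality.

\begin{lemma}\label{procrustes}
With $\Delta=X-Y$, we have $\epsilon^2\leq32\,\delta^2+88\,km\,\|\Delta\|_{\rm op}^2/\|X\|_F^2$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{procrustes}:}
Put $K=XX^T$, $\lambda=\lambda_k(K)$ and $T=\|(P-P')X\|_F$. The projection $P$ commutes with $K$, and $(I-P)(K-\lambda I)$ is negative semidefinite. Hence
\[
\tr\big[(P-P')^2-(P-P')\big](K-\lambda I)=2\tr P'(I-P)(K-\lambda I)\leq0,
\]
which says that $T^2\leq2\lambda\delta^2+\tr(P-P')K$. By the definition of $P'$, we have $\tr(P-P')YY^T\leq0$. Also $K-YY^T=X\Delta^T+\Delta X^T-\Delta\Delta^T$, and $P-P'$ has rank at most $2k$. So
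\[
\tr(P-P')K\leq2\sqrt{2k}\,T\|\Delta\|_{\rm op}+k\|\Delta\|_{\rm op}^2\leq\tfrac12T^2+5k\|\Delta\|_{\rm op}^2,
\]
and $T^2\leq4\lambda\delta^2+10k\|\Delta\|_{\rm op}^2$. Since $PX-P'Y=(P-P')X+P'\Delta$,
\[
\epsilon^2\leq\|\cX-\cY\|_F^2\leq\frac{4k\|PX-P'Y\|_F^2}{\|PX\|_F^2}\leq\frac{8k\,(4\lambda\delta^2+11k\|\Delta\|_{\rm op}^2)}{\|PX\|_F^2}.
\]
The denominator is at least $k\lambda$, and it is also at least $(k/m)\|X\|_F^2$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{uniform}:}
By Theorem \ref{storm} and Lemma \ref{upper}, $\E_Md^2\leq2\E_M\delta^2\leq Ck\,\psi(x)$. By (F2), $\E\|\Delta\|_{\rm op}^4\leq Ct^2N^2$. The variable $\|X\|_F^2$ is stochastically at least $\chi^2_{mN}$, and $mN\geq8$, so $\E\|X\|_F^{-4}\leq C(mN)^{-2}$. Lemma \ref{procrustes} and the Cauchy--Schwarz inequality give $\E_M\epsilon^2\leq32\,\E_M\delta^2+Ckt$. Finally, $t\leq\min\{1,x\}\leq\psi(x)$. \qed

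\subsection{The lower bounds}

Here $M=0$. We treat $d$ and $\epsilon$ together, by considering functions of $X=\sum_is_iu_iv_i^T$ of either of the forms
\begin{equation}\label{spectral}
F(X)=\sum_{i\leq k}w_i(s)\,u_iu_i^T,\qquad F(X)=\sum_{i\leq k}w_i(s)\,v_iv_i^T,
\end{equation}
with bounded weights $w_1\geq\dots\geq w_k\geq0$. Put $w_j=0$ for $j>k$.

\begin{lemma}\label{network}
For $F$ as in (\ref{spectral}), the matrix $\bar F([\diag s\,|\,0])$ is diagonal. If $a_1,a_2,\dots$ are its diagonal entries, then at every $X$ with $\sigma(X)=s\in\W$,
\[
\|F-\bar F\|_F^2\geq\sum_{i\leq m}(w_i-a_i)^2,\qquad\|\nabla\bar F\|^2\geq\sum_{i<j\leq m}\frac{(a_i-a_j)^2}{(s_i-s_j)^2}.
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{network}:}
Replacing $X$ by $O_1XO_2^T$, with $O_1,O_2$ orthogonal, conjugates $F$ and $\bar F$ by $O_1$ in the first case and by $O_2$ in the second. So we may take $X=[\diag s\,|\,0]$. The sign changes that fix this $X$ show that $\bar F(X)$ is diagonal, and the first inequality follows. Now rotate rows $i,j$ and columns $i,j$ together at unit speed. Then $X$ has velocity $(s_j-s_i)(E_{ij}+E_{ji})$ and $\bar F$ has velocity $(a_j-a_i)(E_{ij}+E_{ji})$, where the $E_{ij}$ are matrix units. The directions $E_{ij}+E_{ji}$ for $i<j$ are orthogonal, which gives the second inequality. \qed

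\medskip
\noindent{\bf Proof of Theorem \ref{taletheorem}:}
The upper bounds are the case $M=0$ of Theorem \ref{uniform}. For the lower bounds, note that $\E d^2\geq\Sen(P)$. By (F5), applied to $Q\cX$ and $\cY$, we also have $\E\epsilon^2\geq\Sen\big((\cX^T\cX)^{1/2}\big)$. Let $F$ be $P$ or $(\cX^T\cX)^{1/2}$. In both cases $F$ has the form (\ref{spectral}) with $w_k\geq s_k/s_1$. We show that $\Sen(F)\geq ck\,\psi(x)$.

Put $\mu=(s_k+s_{k+1})/2$. Let $\mathcal E$ be the whole sample space if $k=1$, and the event $\{\mu\geq c_2s_1\}$ if $k\geq2$. By (F2), we can choose the absolute constant $c_2\in(0,1)$ so that $\Pb(\mathcal E)\geq3/4$. On $\mathcal E$ we have $w_k\geq c_2$.

Let $f_{ij}\geq0$, for $1\leq i\leq k<j\leq2k$, be numbers with sum $1$. As in Thomson's principle for electrical networks, define
\[
R=\sum_i\Big(\sum_jf_{ij}\Big)^2+\sum_j\Big(\sum_if_{ij}\Big)^2+\frac1t\sum_{i,j}f_{ij}^2(s_i-s_j)^2 .
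\]
By the Cauchy--Schwarz inequality and Lemma \ref{network},
\[
w_k\leq\sum_{i,j}f_{ij}\big[(w_i-a_i)+(a_i-a_j)+(a_j-w_j)\big]\leq R^{1/2}\big(\|F-\bar F\|_F^2+t\|\nabla\bar F\|^2\big)^{1/2}.
\]
With (\ref{reverse}), this gives
\begin{equation}\label{thomson}
\Sen(F)\geq c\,\E[1_{\mathcal E}/R].
\end{equation}
We make two choices of $f$.

\emph{Many pairs.} Let $\ell=\min\{k,\max\{1,L\}\}$ and $f_{ij}=\Lambda^{-1}(j-i+\ell)^{-2}$, where $\Lambda$ is the normalizing sum. Then $\Lambda\geq\sum_{q\leq k}q/(q+\ell)^2\geq c\log(ek/\ell)$. Each of the first two sums in $R$ is at most $\Lambda^{-2}\sum_{p\geq0}(p+\ell)^{-2}\leq2/(\Lambda^2\ell)$. For $i\leq k<j\leq2k\leq m$, Lemma \ref{meangap} gives
\[
\E(s_i-s_j)\leq Cm^{-1/6}\sum_{l=i}^{j-1}\min\{l,2k-l\}^{-1/3}\leq Cg\,(j-i),
\]
because the average of $l^{-1/3}$ over any final segment of $\{1,\dots,k\}$ is at most $\frac32k^{-1/3}$. By (F1), the last term of $R$ then has mean at most $C/(\Lambda L)$. As $\min\{\ell,L\}=\min\{k,L\}$, we obtain $\E R\leq C/(\Lambda\min\{k,L\})$. The event $\mathcal E\cap\{R\leq2\E R\}$ has probability at least $1/4$, so
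\begin{equation}\label{many}
\Sen(F)\geq c\min\{k,L\}\log(ek/\ell).
\end{equation}
If $L\geq1$, the right side is $ck\,\psi(x)$, as required.

\emph{One pair.} Suppose that $L<1$, and take $f_{k,k+1}=1$. Then $R=2+y^2/t$, where $y=s_k-s_{k+1}$. Condition on $\mu$ and on all $s_j$ with $j\neq k,k+1$; these determine whether $\mathcal E$ occurs. By (\ref{density}), the conditional density of $y$ is supported on an interval with left endpoint $0$, where it is proportional to
\[
y\,e^{-y^2/4}\Big(\mu^2-\frac{y^2}4\Big)^{\nu}\prod_{j\neq k,k+1}\Big((s_j-\mu)^2-\frac{y^2}4\Big)\Big((s_j+\mu)^2-\frac{y^2}4\Big).
\]
This is $y$ times a nonincreasing function. Hence $\Pb(\mathcal E,y\leq z)\geq(z/z_0)^2\,\Pb(\mathcal E,y\leq z_0)$ for $z\leq z_0$. Take $z_0=\max\{g,2\E y\}\leq Cg$. The last probability is then at least $1/4$, so $\Pb(\mathcal E,y\leq z)\geq cz^2/g^2$ for $z\leq g$. By (\ref{thomson}),
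\[
\Sen(F)\geq c\int_0^\infty\Pb(\mathcal E,y\leq z)\frac{2tz}{(2t+z^2)^2}\,dz\geq\frac{ct}{g^2}\int_{\sqrt t}^g\frac{dz}z\geq cL\log\frac1L .
\]
Adding this to (\ref{many}) gives $\Sen(F)\geq cL\log(ek/L)=ck\,\psi(x)$.

\emph{The last assertion.} By enlarging $C$ we may assume that $x^{3/4}\geq2$. Now let $F$ be $P$ or $\cX^T\cX$, and put $\Omega=\E\langle F(X),F(Y)\rangle$. In the two cases, $\Omega$ equals $\E\|PP'\|_F^2$ and $\E\|\cY\cX^T\|_F^2$. These matrices have rank at most $k$, so by (\ref{defs}) the respective quantities $\E d^2$ and $\E\epsilon^2$ are at least $2k-2\sqrt{k\Omega}$. It suffices to prove that $\Omega\leq Ckx^{-3/4}$.

Both $F$ and $\bar F$ are positive semidefinite with trace $k$. In the notation of Lemma \ref{network}, $\Omega=\E\sum_{i\leq k}w_ia_i$. Let $J=\lceil kx^{3/4}\rceil$. Then $2k\leq J\leq m$, since $x\leq(m/k)^{1/3}$. The average of $a_{k+1},\dots,a_J$ is at most $2k/J$, so
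\[
\Omega\leq\frac{2k^2}J+\frac1{J-k}\,\E\!\!\sum_{i\leq k<j\leq J}\!\!w_i(a_i-a_j)
\leq\frac{2k^2}J+\Big(\frac\Omega t\Big)^{1/2}\Big(\frac k{J-k}\,\E\big[w_1(s_1-s_J)^2\big]\Big)^{1/2}.
\]
The second step uses the Cauchy--Schwarz inequality, Lemma \ref{network}, the second part of (\ref{reverse}), and $\sum_iw_i^2\leq kw_1$. We have $w_1\leq ms_1^2/\|X\|_F^2$. Since $X/\|X\|_F$ is independent of $\|X\|_F$, (F2) gives $\E w_1^2\leq m^2\,\E s_1^4/\E\|X\|_F^4\leq C$. Lemma \ref{meangap} and (F1) give $\E(s_1-s_J)^4\leq C(m^{-1/6}J^{2/3})^4$. Therefore
\[
\Omega\leq\frac{2k^2}J+C\Big(\frac{\Omega\,k\,(J/k)^{1/3}}x\Big)^{1/2}\leq2kx^{-3/4}+C\big(\Omega\,kx^{-3/4}\big)^{1/2},
\]
and it follows that $\Omega\leq Ckx^{-3/4}$. \qed

\section{Illustrations}\label{illus}

\subsection{The simulations of Fishkind et al.}

Section 4.1 of \cite{FSPP} reports sample means of $\epsilon^2$ in the model (\ref{spherical}) for $m=6$, $k=2$ and $n=10000$. We convert their values to means of $d^2$ by (\ref{theirs}) and compare with $k\psi(x)$:
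\[
\begin{array}{c||c|c|c|c}
\gamma^2&\text{reported mean of }\epsilon^2&\text{implied mean of }d^2&k\psi(x)&\text{ratio}\\ \hline
.5&2.7918&1.584&1.914&.83\\
.7&2.0331&1.190&1.590&.75\\
.8&1.5368&0.921&1.294&.71\\
.9&0.9232&0.581&0.847&.69\\
.99&0.1352&0.096&0.151&.64
\end{array}
\]
The noise level $t$ varies by a factor of $50$, while the ratio of the implied mean to $k\psi(x)$ changes little.

\subsection{Symmetric matrices}

The results carry over to correlated GOE matrices.

\begin{corollary}\label{goe}
Let $G,G'$ be jointly Gaussian GOE matrices of order $m$ with $G'=\beta G+\sqrt{1-\beta^2}\,G''$, where $G''$ is an independent copy of $G$ and $0\leq\beta<1$. For symmetric $\Theta$ and $k\leq m/2$, let $\mathcal R(\Theta)$ be the expected square chordal distance between the top $k$ eigenspaces of $\Theta+G$ and $\Theta+G'$. Then
\[
\mathcal R(\Theta)\leq\mathcal R(0)\asymp k\,\psi\big((1-\beta)(m/k)^{1/3}\big).
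\]
\end{corollary}

\noindent{\bf Proof of Corollary \ref{goe}:}
We may assume that $\Theta$ is diagonal with diagonal in $\D_+$. Apply Theorem \ref{storm} with $\gamma^2=\beta$, $M=[hI+\Theta/\sqrt2\,|\,0]$ and $\tilde M=[hI\,|\,0]$, and let $h\to\infty$ using (\ref{limit}). This gives the inequality. For the order of $\mathcal R(0)$, take $\gamma^4=\beta$ in Theorem \ref{taletheorem} and let $N\to\infty$. The pair $(XX^T-NI,\,YY^T-NI)/\sqrt N$ converges in law to $(G,G')$, and $t\asymp1-\beta$. Both limits are justified because the spectral projections are bounded and are continuous at matrices with simple spectrum. \qed

\subsection{An example outside the Gaussian model}\label{nongauss}

Relation (\ref{theirs}) holds for every distribution with finite variance, and also in the mixture scenario of \cite{FSPP}. Our upper bound does not extend that far. Take $m=2$ and $k=1$, and let the signal entries be independent fair signs. Suppose that each scientist, independently, records each entry correctly with probability $\gamma$ and otherwise records a fresh fair sign.

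The diagonal entries of each sample covariance matrix are $1+O_{\Pb}(1/n)$. The two off-diagonal entries, multiplied by $\sqrt n$, converge jointly to standard normal variables with correlation $\gamma^4$. So each principal direction is asymptotically along $(1,1)$ or $(1,-1)$, according to the sign of that entry. The signs differ with limiting probability $\arccos(\gamma^4)/\pi$, and in that case $d^2$ is asymptotically $2$. Hence
\[
\lim_{n\to\infty}\E d^2=\frac2\pi\arccos(\gamma^4)\asymp\sqrt t,
\]
which is much larger than $t\log(e/t)$ for small $t$.

\section{Summary and discussion}

For Gaussian data with white measurement error, the cautionary example of \cite{FSPP} cannot be strengthened by adding a signal. It maximizes the expected square chordal distance exactly. It maximizes the expected square Hausdorff distance up to a factor of $2$ and, for $k\leq m/2$ and $n>2m$, the expected square Procrustean fitting-error up to an absolute constant. In that range,
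\[
\sup_M\frac{\E_M\epsilon^2}{2k}\ \asymp\ \psi\Big((1-\gamma^2)(m/k)^{1/3}\Big).
\]
The left side tends to $0$ if and only if $k/((1-\gamma^2)^3m)\to\infty$, and it tends to $1$ when this ratio tends to $0$.

We have not shown that $M=0$ exactly maximizes $\E_Md^2$, since the proof of Theorem \ref{storm} uses the bilinearity of $\tr PP'$. We do not claim that the exponent $3/8$ in Theorem \ref{taletheorem} is optimal. It would also be interesting to know the worst case when the measurement error is not white, or not Gaussian; Section \ref{nongauss} shows that without the Gaussian model the rate can be different.

\end{document}
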